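# The Minimax Impact of Insider-Aided False Data Injection Attacks in Linear DC Microgrids, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear, hierarchically controlled DC microgrid (DCmG) whose secondary layer is sampled synchronously, and slowly enough for the primary loops to nearly settle. An attacker rewrites the data on every communication link, shapes the bounded unknown inputs (loads and noises), and learns each random secret of the defender $\Delta$ steps after it is drawn. The impact is the peak deviation of the voltage set-points from those of the attack-free consensus controller with small gain $\gamma$. We determine the least impact that any countermeasure using the existing measurements can guarantee with high probability. It is of order one if $\Delta\le1$ or if the countermeasure is deterministic. For every $2\le\Delta\le\infty$ it equals
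$$\operatorname{median}\{\gamma^{1/3},\ \Delta^{-1/2},\ \gamma^{1/5}\},$$
up to logarithmic factors in the gain, horizon and failure probability. The upper bounds come from random signalling over the power lines. With decreasing gains and $\Delta\ge2$, a scheme with no links and no shared key attains exact voltage balancing and current sharing, with any prescribed probability below one, when the loads converge and the noises vanish.

## I. Introduction

A DCmG connects distributed generation units (DGUs) and loads through DC lines. In each DGU a primary loop tracks a voltage set-point. A secondary consensus layer moves the set-points so that the average voltage is nominal and the load is split in proportion to the ratings [2]. The consensus messages expose the grid to false data injection (FDI) attacks.

Gallo *et al.* [3] check these messages with unknown input observers. Liu *et al.* [1] showed that an attacker passes the check by faking a neighbor's unknown inputs. Their attacker learns system parameters from an insider, but only after a delay. They therefore use a moving target defense (MTD), in which a control center keeps changing secret parameters over secure channels. Their countermeasure corrects the average voltage, and they leave open how to attain current sharing as well. Later work perturbs converter gains to expose attacks [4], or installs line current sensors to mitigate attacks on all links [5]. These papers analyze particular schemes. They do not determine how small the impact can be made with the existing sensors, or how long a secret must last to be useful.

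The power lines offer another path for information. Signalling through a plant is an old idea [6], which appears in DCmGs as power talk [7], [8] and frequency injection [9]. However, a signal arriving over a line enters a DGU in the same way as an unknown load. It must also be small, since it moves the voltages being protected. The line is thus a channel with a dominant jammer. Information theory shows that such a jammer can defeat the sender by imitating it [10], that shared randomness prevents this [11], and that the jammer's delay matters [12]. Private random excitation is the basis of dynamic watermarking [13], and fast challenge and response is the basis of distance bounding [14]. We draw on all of these ideas. To our knowledge, the resulting limits on closed-loop performance have not been determined.

For the linear sampled model of Section II, the contributions are the following.

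1. We prove lower bounds on the impact for all countermeasures, including nonlinear, time-varying and randomized ones. The main tool is an attack that limits the divergence created by interactive signals of size $\eta$ to $O(\eta^4)$ per step, for delays up to almost $\eta^{-2}$.
2. We give a distributed countermeasure that matches these bounds, up to logarithms, for every leak delay. It sends no messages and needs no additional sensor. One of its two modes uses an initial key.
3. We show that for $\Delta\ge2$, convergent loads and vanishing noises, both objectives can be attained exactly, with high probability, while every link is compromised. This answers the question of [1] in the present model.

Section II states the model and the problems. Section III constructs the attacks, and Section IV the countermeasure. Section V combines the bounds, and Section VI concludes.

***Notation:*** $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $|\cdot|$ is the Euclidean norm. The average of the entries of $v$ is $\langle v\rangle$, and $\mathbb H^1=\{v:\langle v\rangle=0\}$. We write $(H*u)(t)=\sum_{k=0}^{t-1}H_ku(t-k)$ and set $\operatorname{sgn}0=1$. $\mathrm{KL}$ is the Kullback–Leibler divergence. The positive constants $c,C,\gamma_0$ depend only on the DCmG and on $h,\ell_0,\delta$ below, and may change from line to line.

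## II. System Model and Problem Formulation

### A. Network Model

There are $N\ge2$ DGUs. The lines form a connected undirected graph with conductance Laplacian $M$ and neighbor sets $\mathcal N_i$. As in [1], the communication network has the same edges and weights. With rated currents $I_i^s>0$, put
$$D=\operatorname{diag}(1/I_i^s),\qquad K=MD,\qquad Q=MDM .$$
The range of $K$ is $\mathbb H^1$, and $Q$ is symmetric and positive definite on $\mathbb H^1$.

### B. DGU Dynamics

Let $u$ be the secondary input, $v$ the voltages, $i_g$ the generated currents and $i_L$ the load currents.

**Assumption 1:** With the primary loops closed, the DCmG is a linear system
$$\dot x=A_px+B_pu+E_pi_L+\text{noise},\qquad v=V_{ref}\mathbf 1+C_vx,\qquad i_g=C_gx,$$
with $A_p$ Hurwitz. For constant inputs and no noise, its equilibrium satisfies $v=V_{ref}\mathbf 1+u$ and $i_g=Mu+i_L$.

This covers the RLC model with integral primary control in [1], [2]. We do not replace the primary loops by unit gains.

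The DGUs share a clock with period $h$. At step $t=1,2,\dots$, they hold $u(t)$ on $((t-1)h,th]$ and then measure their currents. The measurements are
$$y(t)=(H*u)(t)+w(t),\qquad H_k=C_ge^{A_pkh}(e^{A_ph}-I)A_p^{-1}B_p. \tag{1}$$
The *unknown input* $w$ is the reading that $u\equiv0$ would produce. It collects the effects of the loads, noises and initial state. The matrices $H_k$ decay exponentially, and $\sum_kH_k=M$.

**Assumption 2:** For all $i$ and $j\in\mathcal N_i$, we have $-(H_0)_{ij}>2\sum_{k\ge1}|(H_k)_{ij}|$.

This holds for all large enough $h$, because $H_0\to M$ and $\sum_{k\ge1}\|H_k\|\to0$ as $h\to\infty$.

**Assumption 3:** For a nominal load $\ell_0$ and some $\delta>0$, we have $\|w(t)-\ell_0\|\le\delta$ for all $t$.

**Definition 1 (Objectives):** *Voltage balancing* means $\langle v(\infty)\rangle=V_{ref}$. *Current sharing* means that the entries of $Di_g(\infty)$ are equal.

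For a constant load $\ell$, both hold at the input $\psi^*(\ell)$, the unique vector in $\mathbb H^1$ with $K(M\psi^*+\ell)=0$. Without attacks, the sampled consensus layer of [1], [2] is
$$\psi^\circ(t+1)=\psi^\circ(t)-\gamma_tKy^\circ(t),\qquad y^\circ=H*\psi^\circ+w,\qquad\psi^\circ(1)=0. \tag{2}$$
We take $\gamma_t\equiv\gamma$ unless stated otherwise. A small $\gamma$ expresses the usual separation of time scales between the two layers. The next lemma is a version of the standard low-gain stability argument.

**Lemma 1:** Under Assumption 1, let $0<\gamma_t\le\gamma_0$ and $0\le\gamma_t-\gamma_{t+1}\le\gamma_t^2$. Suppose $z(1)=0$ and
$$z(t+1)=z(t)-\gamma_tK[(H*z)(t)+f(t)].$$

1. For all $t$, $\|z(t+1)\|\le C\max_{s\le t}\|f(s)\|$.
2. If $\gamma_t=1/(t_0+t)$, $f$ is bounded and $t^{-1}\sum_{s\le t}f(s)\to\ell$, then $z(t)\to\psi^*(\ell)$.

*Proof:* See Appendix A. ∎

In particular, $\|\psi^\circ(t)\|\le C$, and we can fix a constant $R$ such that $\|y^\circ(t)\|\le R-1$ under Assumption 3.

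### C. Countermeasure and Attack Models

**Definition 2 (Countermeasure):** At step $0$, all DGUs receive a common random key of arbitrary length. At each step $t\ge1$, DGU $i$ draws a private random variable $\xi_i(t)$. The key and these variables are independent, and we call them the *secrets*. The input $u_i(t)$ and the messages of DGU $i$ are arbitrary measurable functions of the key, $\xi_i(1),\dots,\xi_i(t)$, $y_i(1),\dots,y_i(t-1)$ and the messages it has received. These functions may depend on all model parameters.

**Definition 3 ($\Delta$-attack):** Let $\Delta\in\{0,1,\dots,\infty\}$. The attacker knows the model and the countermeasure. At step $t$ it chooses the messages delivered on all links, and it chooses $w(t)$ subject to Assumption 3. It may use its own independent randomness, all messages sent so far, and all secrets drawn at steps up to $t-\Delta$.

Such an attacker can recompute every input and measurement up to step $t-\Delta$. As in [1], it cannot alter the computations inside a DGU.

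### D. Problems of Interest

**Definition 4 (Impact):** Over a horizon $T$, the impact is
$$\mathcal J=\max_{1\le t\le T}\|u(t)-\psi^\circ(t)\|,$$
where (2) is driven by the same $w$. For a failure probability $p$, the *minimax impact* $\mathcal J^*$ is the infimum of all $J$ for which some countermeasure has $\mathbb P(\mathcal J\le J)\ge1-p$ under every $\Delta$-attack.

The difference $u-\psi^\circ$ is the malicious component studied in [1], together with everything the defender injects. In all statements about $\mathcal J$ we assume
$$0<\gamma\le\gamma_0,\qquad T\ge1/\gamma,\qquad 0<p\le1/4, \tag{3}$$
and we write $\Lambda=\log(T/p)$.

**Remark 1:** Since $A_p$ is Hurwitz, the voltages and currents stay within $C\mathcal J$ of their attack-free values, also between samples. For large $h$, the sampled maps from $u$ to $v$ and from piecewise constant loads to $w$ are causal and within $1/2$ of the identity in the induced norm. The peak voltage deviation is then at least $\mathcal J/2$. Moreover, starting from the nominal equilibrium, every $w$ in Assumption 3 is then produced by loads within $2\delta$ of $\ell_0$.

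We ask three questions. What impact can an attacker force on every countermeasure **(P1)**? Which countermeasure attains that limit **(P2)**? Can both objectives be attained exactly **(P3)**?

## III. Worst-Case Attacks and the Impact Analysis

### A. Reduction to a Hidden Bit

Let DGUs 1 and 2 be neighbors, so that $K_{12}<0$. Put $\kappa=\delta|K_{12}|$ and $\delta'=\kappa/(8\|K\|)\le\delta/8$. With $\mathbf e_2$ the second unit vector, our attacks use
$$w(t)=\ell_0+\theta\tfrac{\delta}{2}\mathbf e_2+\omega(t),\qquad\theta\in\{-1,1\},\quad\|\omega(t)\|\le\delta'. \tag{4}$$

**Lemma 2:** There are constants $\mu_0,C_1>0$ with the following property. Let $n+1\le T$ and $\mu=\gamma n\le\mu_0$. If (4) holds and $\mathcal J\le\kappa\mu/8$, then $\|u(t)\|\le C_1\mu$ for $t\le n+1$, and
$$\hat\theta:=\operatorname{sgn}\big(u_1(n+1)+\mu(K\ell_0)_1\big)=\theta .$$

*Proof:* Since $y^\circ$ is bounded, $\|\psi^\circ(t)\|\le C\mu$ for $t\le n+1$. This gives the first claim. Summing (2) gives
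$$\big|\psi_1^\circ(n+1)+\mu(K\ell_0)_1-\theta\kappa\mu/2\big|\le\kappa\mu/8+C\mu^2\le\kappa\mu/4$$
for small $\mu_0$, and the second claim follows. ∎

A successful countermeasure must therefore convey $\theta$ to DGU 1 with small inputs. Our attacker delivers zeros on the links of DGU 1 and leaves the other links alone. Call DGU 1 party $\mathsf A$ and the remaining DGUs party $\mathsf B$, and partition $H$ accordingly. Each party's input is now a function of the key, its private variables and its own past measurements.

The *clipped countermeasure* projects every input onto $[-C_1\mu,C_1\mu]$. The attacker simulates it using the leaked secrets, and applies the resulting $\omega$ to the real DCmG. If (4) holds and $\mathcal J\le\kappa\mu/8$, then Lemma 2 and induction on $t$ show that the real and simulated inputs coincide through step $n+1$.

### B. Attacks with Immediate Knowledge

**Theorem 1:** Under Assumptions 1–3 and (3), $\mathcal J^*\ge c$ if $\Delta\le1$. The same bound holds for every $\Delta$ if only deterministic countermeasures are allowed.

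*Proof:* We adapt the imitation argument of [10]. Consider three clipped parties $\mathsf A,\mathsf B^+,\mathsf B^-$ with a common key, independent private variables and measurements
$$\begin{aligned}
y_{\mathsf A}&=H_{\mathsf{AA}}*u_{\mathsf A}+H_{\mathsf{AB}}*(u_{\mathsf B^+}+u_{\mathsf B^-})+\ell_{0,\mathsf A},\\
y_{\mathsf B^\pm}&=H_{\mathsf{BB}}*u_{\mathsf B^\pm}+H_{\mathsf{BA}}*u_{\mathsf A}+(\ell_0\pm\tfrac\delta2\mathbf e_2)_{\mathsf B}.
\end{aligned}$$
For either $\theta$, this is a run of the clipped countermeasure with $\mathsf B=\mathsf B^\theta$, $\omega_{\mathsf A}=H_{\mathsf{AB}}*u_{\mathsf B^{-\theta}}$ and $\omega_{\mathsf B}=0$. Choose $n$ with $c\le\mu\le2c$, where $c$ is so small that Lemma 2 applies and $\|\omega\|\le\delta'$.

The attacker draws the private variables of $\mathsf B^{-\theta}$ itself. To compute $u_{\mathsf B^{-\theta}}(t)$, it needs only the key and $u_{\mathsf A}$ through step $t-1$. This is a $1$-attack, and it needs no leak if the countermeasure is deterministic.

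If $\mathbb P(\mathcal J\le\kappa\mu/8)\ge3/4$ for both $\theta$, then in the three-party system each of the events $\hat\theta=1$ and $\hat\theta=-1$ has probability at least $3/4$. This is impossible. ∎

### C. Attacks with Delayed Knowledge

For $\Delta\ge2$, the imitation cannot respond to fresh signals from $\mathsf A$, so a different attack is needed. Fix a noise level $\sigma>0$ and define the cross signals
$$a_t=\sigma^{-1}(H_{\mathsf{BA}}*u_{\mathsf A})(t)\in\mathbb R^{N-1},\qquad b_t=\sigma^{-1}(H_{\mathsf{AB}}*u_{\mathsf B})(t)\in\mathbb R .$$
In the simulation, take $\omega_{\mathsf A}=\sigma(G_t-\hat b_t)$ and $\omega_{\mathsf B}=\sigma G'_t$. Subtract from each party's measurement its own contribution and the constant part of (4), and divide by $\sigma$. What remains is
$$Y_t=b_t-\hat b_t+G_t\quad\text{at }\mathsf A,\qquad Z_t=a_t+G'_t\quad\text{at }\mathsf B. \tag{5}$$

The *view* of $\mathsf A$ consists of the key, its private variables and the $Y_t$. The view of $\mathsf B$ is defined likewise. The rule that generates $a_t$ from the view of $\mathsf A$ does not involve $\theta$, whereas the rule for $b_t$ may. Let $\mathbb P^\theta$ be the law of the simulation.

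The **white attack** takes $\hat b_t=0$ and independent standard normal $G_t,G'_t$. It uses no leak.

The **matched attack** cancels the part of $b$ that $\mathsf A$ can predict, and adds noise in the directions where each party expects a signal. Divide time into blocks of $\Delta$ steps. Let $\mathcal A_k,\mathcal B_k$ be the views through block $k$, with $\mathcal A_0=\mathcal B_0$ the key. A subscript $[k]$ stacks the values in block $k$ in time order. Let $\mathbb Q_k^\theta$ be the law obtained by deleting the terms $b_t$ and $a_t$ from (5) from block $k-1$ onward.

Block 1 uses the white attack, so $\Gamma_1$ and $\Gamma'_1$ below are identities. For $k\ge2$, put
$$\begin{aligned}
\hat b_{[k]}&=\mathbb E_{\mathbb Q_k^\theta}[b_{[k]}\mid\mathcal A_{k-2}],\\
\Gamma_k&=I+\eta^{-2}\sum_{\vartheta=\pm1}\mathbb E_{\mathbb Q_k^\vartheta}[b_{[k]}b_{[k]}^{\rm T}\mid\mathcal A_{k-2}],\\
\Gamma'_k&=I+\eta^{-2}\,\mathbb E_{\mathbb Q_k^\theta}[a_{[k]}a_{[k]}^{\rm T}\mid\mathcal B_{k-2}],
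\end{aligned}\tag{6}$$
where $\eta$ bounds $|a_t|$ and $|b_t|$. Let $W_k,W'_k$ be the inverses of the lower triangular Cholesky factors of $\Gamma_k,\Gamma'_k$. The noises $G_{[k]}$ and $G'_{[k]}$ are $W_k^{-1}$ and $(W'_k)^{-1}$ times fresh independent standard normal vectors. Note that $\Gamma_k$ is the same function of $\mathcal A_{k-2}$ for both values of $\theta$.

**Lemma 3:** Suppose $|a_t|,|b_t|\le\eta\le1/3$ for all $t$. Let $\mathbb P^\theta_{\mathsf A}$ be the law of the view of $\mathsf A$ through step $n$. For each attack there is a law $\mathbb P^0$, independent of $\theta$, such that the following hold.

1. Under the white attack, $\mathrm{KL}(\mathbb P^\theta_{\mathsf A}\Vert\mathbb P^0)\le n\eta^2/2$.
2. For $1\le\Delta<\infty$, the matched attack is well defined and needs only secrets that are at least $\Delta$ steps old. If $\Delta\eta^2\log(1/\eta)\le1/400$, then
$$\mathrm{KL}(\mathbb P^\theta_{\mathsf A}\Vert\mathbb P^0)\le C(\Delta\eta^2+n\eta^4).$$

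*Proof:* See Appendix B. ∎

With the convention $\infty^{-1/2}=0$, define
$$\mathcal M=\operatorname{median}\{\gamma^{1/3},\Delta^{-1/2},\gamma^{1/5}\}.$$

**Theorem 2:** Under Assumptions 1–3 and (3), $\mathcal J^*\ge c\,\mathcal M/\log(1/\gamma)$ for every $2\le\Delta\le\infty$.

*Proof:* See Appendix C. ∎

**Remark 2:** Theorems 1 and 2 corrupt only the links of one DGU. They remain true if the defender is told which links these are, so better detection cannot improve on them.

## IV. The Distributed Countermeasure

### A. Consensus with One Bit per Frame

Divide time into frames. Frame $k$ has a quantizer step $\alpha_k$ and a probing amplitude $\varepsilon_k$. Algorithm 1 runs (2) by delta modulation, so each DGU announces only one data bit per frame.

> **Algorithm 1: The countermeasure in DGU $i$**
>
> Keep an accumulator $S_i$ and copies $\hat S_j$ for $j\in\mathcal N_i\cup\{i\}$, all initially zero. In frame $k$:
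>
> 1. At the first step, set $q_i=\operatorname{sgn}(S_i-\hat S_i)$.
> 2. At every step, apply $u_i(t)=-\sum_jM_{ij}\hat S_j+\pi_i(t)$. The probe $\pi_i$ is given in Section IV-B or IV-C and satisfies $|\pi_i(t)|\le\varepsilon_k$.
> 3. At every step, set $S_i(t+1)=S_i(t)+\gamma_ty_i(t)/I_i^s$.
> 4. At the end of the frame, decode the neighbors' bits and add $\alpha_kq_j$ to each copy $\hat S_j$.

**Lemma 4:** Under Assumptions 1 and 3, let the gains be as in Lemma 1, and put $d_k=\varepsilon_k+3\|M\|\alpha_k$. There is a constant $d_0>0$ with the following property. Suppose that for all $k$
$$\alpha_k\ge2R\|D\|\sum_{t\in\text{frame }k}\gamma_t,\qquad\alpha_{k+1}\ge\tfrac34\alpha_k,\qquad d_k\le d_0. \tag{7}$$
If all bits before frame $k$ were decoded correctly, then throughout frame $k$
$$\|y(t)\|\le R,\qquad\|u(t)+MS(t)\|\le d_k,\qquad\|u(t)-\psi^\circ(t)\|\le C\max_{l\le k}d_l .$$

*Proof:* See Appendix D. ∎

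### B. The Echo Mode

In this mode each receiver supplies its own secret. A frame has one slot for each sender $j$. The slot consists of $m$ pairs of steps $(t_s,t_s+1)$, where $s=1,\dots,m$ and $m$ is even. The neighbors emit independent uniform signs, and the sender reflects what it measures:
$$\pi_i(t_s)=\varepsilon\,\xi_i(t_s)\quad(i\in\mathcal N_j),\qquad\pi_j(t_s+1)=(-1)^s\varepsilon\,q_j\operatorname{sat}\big(y_j(t_s)/R\big). \tag{8}$$
Here $\operatorname{sat}$ projects onto $[-1,1]$, and all other probes are zero. Neighbor $i$ decodes $q_j$ as the sign of
$$\sum_{s=1}^m(-1)^s\xi_i(t_s)\,y_i(t_s+1). \tag{9}$$
For $\Delta\ge2$, the echo returns before the attacker learns the sign that caused it.

### C. The Key-Renewal Mode

In this mode sender $j$ and its neighbors share a short seed, which generates signs $\chi(1),\dots,\chi(m)$. In a slot of $m$ steps, DGU $j$ sends a bit $q$ by applying $\pi_j=\varepsilon q\chi(s)$ at the $s$-th step, while all other probes are zero. Neighbor $i$ decodes the sign of $-\sum_s\chi(s)y_i$.

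A frame gives each DGU two slots. The first carries $q_j$, and the second carries one bit of its next seed, which it draws privately. An *epoch* is the time needed to send a whole seed. At the end of each epoch the new seeds replace the old ones. Only the first seeds come from the key.

### D. Performance Analysis

**Theorem 3:** Under Assumptions 1–3 and (3), let $2\le\Delta\le\infty$. For each bound below there is a countermeasure that sends no messages and satisfies it with probability at least $1-p$ under every $\Delta$-attack.

1. Without a key, $\mathcal J\le C(\gamma\Lambda)^{1/5}$.
2. With a key, $\mathcal J\le C\max\{(\gamma\Lambda)^{1/3},(\Lambda^3/\Delta)^{1/2}\}$.

When the bound is below a fixed constant, the countermeasure is Algorithm 1 in the echo mode or the key-renewal mode, respectively.

*Proof:* See Appendix E. ∎

**Theorem 4:** Under Assumptions 1–3, fix $p\in(0,1)$. The echo mode can be run with decreasing gains and probes so that, under every $\Delta$-attack with $\Delta\ge2$, the following holds with probability at least $1-p$:
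$$\frac1t\sum_{s\le t}w(s)\to\ell\quad\Longrightarrow\quad u(t)\to\psi^*(\ell).$$
On this event, voltage balancing and current sharing are both achieved whenever the loads converge and the noises vanish.

*Proof:* See Appendix F. ∎

**Remark 3:** Theorem 4 requires no rate of convergence. If $w$ has a time average but keeps fluctuating, the set-points still converge and the time-averaged measured currents are shared exactly.

## V. The Minimax Impact

**Theorem 5:** Under Assumptions 1–3 and (3), $c\le\mathcal J^*\le C$ for $\Delta\le1$. For every $2\le\Delta\le\infty$,
$$\frac{c}{\log(1/\gamma)}\ \le\ \frac{\mathcal J^*}{\operatorname{median}\{\gamma^{1/3},\Delta^{-1/2},\gamma^{1/5}\}}\ \le\ C\log^{3/2}(T/p).$$

*Proof:* The lower bounds are Theorems 1 and 2. The input $u\equiv0$ has $\mathcal J\le C$ by Lemma 1. For $\Delta\ge2$, take the smaller bound in Theorem 3 and use $\mathcal M=\min\{\gamma^{1/5},\max\{\gamma^{1/3},\Delta^{-1/2}\}\}$. ∎

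**Table I: The minimax impact, with logarithmic factors omitted**

| Leak delay | Order of $\mathcal J^*$ | Attained by |
|---|---|---|
| $\Delta\le1$ | $1$ | fixed set-points |
| $2\le\Delta\le\gamma^{-2/5}$ | $\gamma^{1/5}$ | echo mode |
| $\gamma^{-2/5}\le\Delta\le\gamma^{-2/3}$ | $\Delta^{-1/2}$ | key-renewal mode |
| $\Delta\ge\gamma^{-2/3}$ | $\gamma^{1/3}$ | key-renewal mode |

**Remark 4:** Table I shows, up to logarithms, what an MTD can gain from secrecy. A secret that lasts $\gamma^{-2/5}$ steps is worth no more than one that lasts two steps. A secret that lasts $\gamma^{-2/3}$ steps is as good as a permanent one. Secure broadcasts of random perturbation commands, as in [1], cannot improve on $\gamma^{1/3}$ if the commands are independent of the measurements, because they can be regarded as part of a key that never leaks.

**Remark 5:** The lower bounds above $\gamma^{1/3}$ for randomized countermeasures need unknown inputs that react to leaked secrets. If the attacker controls only the links and $w$ is independent of the secrets, the last row of Table I applies whatever the attacker learns. Indeed, Algorithm 1 ignores the links, and the white attack uses no leak.

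## VI. Conclusion

For a linear sampled DCmG with compromised links and adversarial bounded unknown inputs, we determined the minimax impact up to logarithmic factors for every leak delay. We also showed that private randomness suffices for exact voltage balancing and current sharing, with high probability, when $\Delta\ge2$, the loads converge and the noises vanish. The results concern peak deviations, and they assume synchronized, uncompromised DGUs. The constants have not been optimized, and the schemes have not been tested numerically. The exact logarithmic factors and the case of compromised DGUs remain open.

## Appendix

### A. Proof of Lemma 1

First consider a sequence in $\mathbb H^1$ satisfying
$$\zeta(t+1)=(I-\gamma_tQ)\zeta(t)-\gamma_tK[g(t)+r(t)-r(t-1)],\qquad r(0)=0.$$
Put $\tilde\zeta(t)=\zeta(t)+\gamma_tKr(t-1)\in\mathbb H^1$. Then
$$\tilde\zeta(t+1)=(I-\gamma_tQ)\tilde\zeta(t)-\gamma_tKg(t)+\gamma_t^2QKr(t-1)-(\gamma_t-\gamma_{t+1})Kr(t).$$
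For small $\gamma_0$, it follows that
$$|\tilde\zeta(t+1)|\le(1-c\gamma_t)|\tilde\zeta(t)|+C\gamma_t\big(\|g(t)\|+\gamma_t\|r(t-1)\|+\gamma_t\|r(t)\|\big). \tag{10}$$

Let $\bar z_t=\max_{s\le t}\|z(s)\|$, and define
$$r_0(t)=\sum_{s\le t}[(H*z)(s)-Mz(s)]=-\sum_{s\le t}\Big(\sum_{k>t-s}H_k\Big)z(s).$$
Since $\sum_kk\|H_k\|<\infty$, we have $\|r_0(t)\|\le C\bar z_t$. Applying (10) with $\zeta=z$, $g=f$ and $r=r_0$ gives
$$\bar z_{t+1}\le C\max_{s\le t}\|f(s)\|+C\gamma_0\bar z_t .$$
Part 1 follows when $C\gamma_0\le1/2$.

For part 2, take $\zeta=z-\psi^*(\ell)$, $g=0$ and $r(t)=r_0(t)+\sum_{s\le t}(f(s)-\ell)$. By part 1, $r_0$ is bounded, so $\gamma_tr(t)\to0$. Since $\sum_t\gamma_t=\infty$, (10) gives $\tilde\zeta\to0$, and hence $\zeta\to0$. ∎

### B. Proof of Lemma 3

We use Girsanov's theorem, Brownian martingale representation and the Burkholder–Davis–Gundy inequalities [15]. We also use the fact that a continuous martingale starting at zero, with quadratic variation at most $v$, exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2v)}$.

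For a bounded random variable $s$ and an independent standard normal $\nu$, the Gaussian logarithmic Sobolev inequality [16] gives
$$\mathrm{KL}\big(\operatorname{law}(s+\nu)\Vert\operatorname{law}(\nu)\big)\le\tfrac12\,\mathbb E\big(\mathbb E[s\mid s+\nu]\big)^2, \tag{11}$$
because the logarithmic derivative of the density ratio at $y$ is $\mathbb E[s\mid s+\nu=y]$.

Part 1 follows from (11) and the chain rule, with $\mathbb P^0$ the law under which the $Y_t$ are independent standard normal. We prove part 2 in four steps.

*Step 1: The attack is well defined.* For each $\theta$, fix regular conditional laws of $\mathcal B_{k-2}$ given $\mathcal A_{k-2}$, and conversely. The entries of (6) through step $t$ involve only signals through step $t$, and those signals involve only noises before step $t$. The rows of a Cholesky factor through step $t$ depend only on the corresponding leading submatrix. Thus (6) is defined by recursion on $t$, for both $\theta$ at once.

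In block $k$, the attack needs only $\mathcal A_{k-2}$ and $\mathcal B_{k-2}$. The attacker can compute them, because $t-\Delta>(k-2)\Delta$. Since $\Gamma_k,\Gamma'_k\succeq I$, the matrices $W_k,W'_k$ are Euclidean contractions.

*Step 2: Comparison of laws.* Fix $\theta$ and drop it from the notation. Put $\tilde b_{[j]}=W_jb_{[j]}$ and $\tilde a_{[j]}=W'_ja_{[j]}$. By triangularity, $\tilde b_t$ and $\tilde a_t$ are determined by the secrets and the observations before step $t$.

Realize $W_j(Y+\hat b)_{[j]}$ and $W'_jZ_{[j]}$ as the unit-time increments of processes
$$dX=\tilde b_{\lceil\tau\rceil}d\tau+d\beta,\qquad dX'=\tilde a_{\lceil\tau\rceil}d\tau+d\beta',$$
where under $\mathbb P$ the pair $(\beta,\beta')$ is a standard Brownian motion independent of the secrets. The view of $\mathsf A$ is a function of the key, its private variables and $X$. The same holds for $\mathsf B$ and $X'$.

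Under $\mathbb Q_j$, the drifts vanish from block $j-1$ onward. Hence, for $j\ge2$:

> **(I)** Under $\mathbb Q_j$, the private variables of $\mathsf A$ and the increments of $X$ after block $j-2$ are independent of the pair formed by $\mathcal A_{j-2}$ and the entire view of $\mathsf B$. The same holds with the parties exchanged.

Fix $k\ge3$ and $j\in\{k-1,k\}$, and stop all processes at the end of block $k$. The laws $\mathbb P$ and $\mathbb Q_j$ differ by a drift on at most three blocks. The integral of its square is at most
$$v=6\Delta\eta^2\le\frac1{64\log(1/\eta)}.$$
By Girsanov's theorem, under either law the log-likelihood ratio is a continuous martingale with quadratic variation at most $v$, plus a term of size at most $v/2$. Each density therefore has second moment at most $e^v$ under its reference law. Also, under either law, the log-likelihood ratio exceeds $1$ in absolute value with probability at most $2e^{-1/(8v)}\le2\eta^8$.

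Splitting on this event and using the Cauchy–Schwarz inequality gives, for any $\Phi\ge0$,
$$\mathbb E_{\mathbb P}\Phi\le e\,\mathbb E_{\mathbb Q_j}\Phi+\big(2\eta^8\,\mathbb E_{\mathbb P}\Phi^2\big)^{1/2}. \tag{12}$$
The same bound holds with $\mathbb P$ and $\mathbb Q_j$ exchanged.

*Step 3: A correlation inequality.* Write $\|\cdot\|_{\mathbb P}$ for the $L^2(\mathbb P)$ norm. Let $f$ be a function of $\mathcal A_k$ and $g$ a function of $\mathcal B_k$, with $|f|,|g|\le1$. We claim that
$$\big|\mathbb E_{\mathbb P}[fg]-\mathbb E_{\mathbb Q_k}[fg]\big|\le C\eta\,(\|f\|_{\mathbb P}+\eta). \tag{13}$$

All integrals below are over blocks $k-1$ and $k$. Give $\mathsf A$ the filtration that starts from $\mathcal A_{k-2}$ and all its private variables in these two blocks, and then follows $X$. Do likewise for $\mathsf B$. Martingale representation under $\mathbb Q_k$ gives
$$f=f_0+\int F\,dX,\qquad g=g_0+\int F'\cdot dX',$$
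where $F$ and $F'$ are predictable in the respective filtrations.

Let $I_f=\int F^2d\tau$. Then $\mathbb E_{\mathbb Q_k}I_f\le\mathbb E_{\mathbb Q_k}f^2$. Since $f$ is bounded, each moment of $I_f$ under $\mathbb Q_k$ is bounded by a constant depending only on its order. The density bounds of Step 2 transfer this to $\mathbb P$, and then to $\mathbb Q_{k-1}$. The same is true for $\int|F'|^2d\tau$.

Define
$$U=\int F\,\tilde b_{\lceil\tau\rceil}\,d\tau,\qquad U'=\int F'\cdot\tilde a_{\lceil\tau\rceil}\,d\tau .$$
Under $\mathbb P$, we have $f-U=f_0+\int F\,d\beta$ and $g-U'=g_0+\int F'\cdot d\beta'$. These two stochastic integrals are orthogonal square-integrable martingales in the joint filtration. Moreover, $(f_0,g_0)$ has the same law under $\mathbb P$ and $\mathbb Q_k$. Therefore
$$\mathbb E_{\mathbb P}[(f-U)(g-U')]=\mathbb E[f_0g_0]=\mathbb E_{\mathbb Q_k}[fg]. \tag{14}$$

It remains to bound $U$ and $U'$. Put $\bar F_t=\int_{t-1}^tF\,d\tau$ and $U_j=\bar F_{[j]}^{\rm T}W_jb_{[j]}$. Then $U=U_{k-1}+U_k$ and $U_j^2\le\Delta\eta^2I_f\le I_f$. By (I) and (6),
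$$\mathbb E_{\mathbb Q_j}U_j^2=\mathbb E_{\mathbb Q_j}\Big[\bar F_{[j]}^{\rm T}W_j\,\mathbb E_{\mathbb Q_j}[b_{[j]}b_{[j]}^{\rm T}\mid\mathcal A_{j-2}]\,W_j^{\rm T}\bar F_{[j]}\Big]\le\eta^2\,\mathbb E_{\mathbb Q_j}I_f,$$
because the conditional matrix is at most $\eta^2\Gamma_j$ and $W_j\Gamma_jW_j^{\rm T}=I$.

Use (12) to pass from $\mathbb Q_j$ to $\mathbb P$, then to $\mathbb Q_k$, and finally back to $\mathbb P$. This gives
$$\mathbb E_{\mathbb Q_j}I_f\le C\,\mathbb E_{\mathbb Q_k}f^2+C\eta^4\le C\|f\|_{\mathbb P}^2+C\eta^4 .$$
Applying (12) to $U_j^2$ now yields $\|U\|_{\mathbb P}\le C\eta(\|f\|_{\mathbb P}+\eta)$. The same argument with $\Gamma'_j$ yields $\|U'\|_{\mathbb P}\le C\eta$. By (14), the left side of (13) is at most
$$\|U\|_{\mathbb P}+\|f\|_{\mathbb P}\|U'\|_{\mathbb P}+\|U\|_{\mathbb P}\|U'\|_{\mathbb P},$$
which proves the claim.

*Step 4: The divergence.* For $t$ in block $k$, let $m_t=\mathbb E_{\mathbb P}[b_t-\hat b_t\mid\mathcal A_k]$, so that $|m_t|\le2\eta$. For $k\ge3$, put $f=m_t/(2\eta)$. Then
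$$2\|f\|_{\mathbb P}^2=\mathbb E_{\mathbb P}[f\,b_t/\eta]-\mathbb E_{\mathbb P}[f\,\hat b_t/\eta].$$
By (I) and (6), the corresponding difference under $\mathbb Q_k$ is zero. Apply (13) to the pairs $(f,b_t/\eta)$ and $(f\hat b_t/\eta,1)$. We obtain $\|f\|_{\mathbb P}^2\le C\eta(\|f\|_{\mathbb P}+\eta)$, hence $\|f\|_{\mathbb P}\le C\eta$ and
$$\mathbb E_{\mathbb P}m_t^2\le C\eta^4\qquad(k\ge3). \tag{15}$$

Let $\mathbb P^0$ be the law of the view of $\mathsf A$ when the entries of each $W_kY_{[k]}$ are fresh standard normal variables. It is independent of $\theta$, because the function $\Gamma_k$ is. Under $\mathbb P$, these entries are those of $W_k(b-\hat b)_{[k]}$ plus fresh standard normal variables.

Round $n$ up to a multiple of $\Delta$, which cannot decrease the divergence. Apply the chain rule and (11), and enlarge each conditioning to $\mathcal A_k$ by Jensen's inequality. Since $W_k$ is a function of $\mathcal A_k$,
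$$\mathrm{KL}(\mathbb P_{\mathsf A}\Vert\mathbb P^0)\le\tfrac12\sum_k\mathbb E_{\mathbb P}|W_km_{[k]}|^2\le\tfrac12\sum_t\mathbb E_{\mathbb P}m_t^2\le4\Delta\eta^2+Cn\eta^4 .$$
The last step uses $|m_t|\le2\eta$ in the first two blocks and (15) afterward. ∎

### C. Proof of Theorem 2

Put $\lambda=\log(1/\gamma)$. For a small constant $c_2>0$, take
$$\sigma=\frac{\delta'}{1+4\sqrt\lambda},\qquad n=\Big\lfloor\frac{c_2\mathcal M}{\gamma\lambda}\Big\rfloor .$$
For small $\gamma_0$, we have $c_2\mathcal M/(2\lambda)\le\mu\le c_2\mathcal M/\lambda$, and Lemma 2 applies. Because the simulated inputs are clipped, there is a constant $C_2$, independent of $c_2$, such that
$$|a_t|,|b_t|\le\eta:=C_2c_2\mathcal M/\sqrt\lambda .$$
Decreasing $\gamma_0$ if necessary gives $\gamma\le\eta\le1/3$.

If $\mathcal M=\gamma^{1/3}$, use the white attack, for which $n\eta^2\le C_2^2c_2^3$. Otherwise $\mathcal M=\min\{\Delta^{-1/2},\gamma^{1/5}\}$, and we use the matched attack. In that case
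$$\Delta\eta^2\log(1/\eta)\le C_2^2c_2^2,\qquad n\eta^4\le C_2^4c_2^5 .$$
For small $c_2$, Lemma 3 bounds the divergence by $1/32$ in both cases. By Pinsker's inequality, $\mathbb P^{+}_{\mathsf A}$ and $\mathbb P^{-}_{\mathsf A}$ are within total variation distance $1/4$.

The real attacker projects the simulated $\omega(t)$ onto $[-\delta',\delta']^N$, so (4) always holds. Each entry of $G_t$ and $G'_t$ is conditionally centered Gaussian with variance at most $3$, and $|\hat b_t|\le1$. The probability that the projection changes anything through step $n$ is therefore at most
$$2Nn\,e^{-16\lambda/6}\le2N\gamma\le1/16 .$$

Suppose $\mathbb P(\mathcal J\le\kappa\mu/8)\ge3/4$ for both $\theta$. By Section III-A, the simulated $\hat\theta$ then equals $\theta$ with probability at least $11/16$. But $\hat\theta$ is a fixed function of the view of $\mathsf A$ through step $n$ and one independent private variable. The total variation distance would thus be at least $3/8$, a contradiction. Hence $\mathcal J^*\ge\kappa\mu/8\ge c\mathcal M/\lambda$. ∎

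### D. Proof of Lemma 4

We use induction on $t$, assuming $\|y(s)\|\le R$ for $s<t$. Up to step $t$, (7) then shows that $S_i$ changes by at most $\alpha_l/2$ during frame $l$.

Let $E_l=|S_i-\hat S_i|$ at the first step of frame $l$. It is zero in the first frame. If $E_l\le2\alpha_l$, then
$$E_{l+1}\le|E_l-\alpha_l|+\alpha_l/2\le\tfrac32\alpha_l\le2\alpha_{l+1}.$$
Thus $|S_i(s)-\hat S_i|\le3\alpha_l$ for all $s\le t$ in frame $l$. With $\psi=-MS$, this gives $\|u(s)-\psi(s)\|\le d_l$. Furthermore,
$$\psi(s+1)=\psi(s)-\gamma_sK\big[H*\psi+H*(u-\psi)+w\big](s). \tag{16}$$
Lemma 1, applied to $\psi-\psi^\circ$, gives $\|u(s)-\psi^\circ(s)\|\le C\max_{l\le k}d_l$ for $s\le t$. Finally, $y-y^\circ=H*(u-\psi^\circ)$, so $\|y(t)\|\le R-1+Cd_0\le R$ for small $d_0$. ∎

### E. Proof of Theorem 3

In both parts, $\varepsilon_k=\varepsilon$ is constant and $\alpha_k=\alpha$ is the smallest value allowed by (7). We will have $d_k\le C\varepsilon$. If $\varepsilon>1$ or this bound exceeds $d_0$, the input $u\equiv0$ already gives the claim. We may therefore assume that Lemma 4 applies.

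*Echo mode.* Let $\mathcal F_t$ be generated by the attacker's randomness and the secrets through step $t$. Work on the event that all earlier frames were decoded correctly. By Lemma 4, $\|y\|\le R$ throughout the current frame, so the saturation in (8) is inactive.

No messages are sent and $\Delta\ge2$. Hence both $w(t_s)$ and $w(t_s+1)$ are $\mathcal F_{t_s-1}$-measurable. Up to $\mathcal F_{t_s-1}$-measurable terms, (1) gives
$$\begin{aligned}
y_j(t_s)&=\varepsilon\sum_{l\in\mathcal N_j}(H_0)_{jl}\,\xi_l(t_s),\\
y_i(t_s+1)&=(H_0)_{ij}\,\pi_j(t_s+1)+\varepsilon\sum_{l\in\mathcal N_j}(H_1)_{il}\,\xi_l(t_s).
\end{aligned}$$
The conditional mean of the $s$-th term of (9) is therefore
$$q_j\varepsilon^2(H_0)_{ij}(H_0)_{ji}/R+(-1)^s\varepsilon(H_1)_{ii}.$$
The alternating terms cancel because $m$ is even, and $(H_0)_{ij}(H_0)_{ji}>0$ by Assumption 2. Each term of (9) is bounded by $R$. The Azuma–Hoeffding inequality now bounds the conditional probability of a wrong decision by
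$$\exp(-cm\varepsilon^4). \tag{17}$$

Take $\varepsilon=(\gamma\Lambda)^{1/5}$, and let $m$ be the least even integer above $C\Lambda/\varepsilon^4$. A union bound over the first wrong decision gives failure probability at most $N^2Te^{-cm\varepsilon^4}\le p$. A frame has $2Nm$ steps, so $\alpha\le C\gamma\Lambda/\varepsilon^4=C\varepsilon$. Lemma 4 proves part 1.

*Key-renewal mode.* A seed is a uniformly random polynomial of degree below $2r$ over the field with $2^{\lceil\log_2m\rceil}$ elements. Evaluate it at $m$ distinct points and convert the first bit of each value to a sign. The resulting signs $\chi(s)$ are uniform and $2r$-wise independent [17].

For numbers $|c_s|\le1$ independent of the seed, the $2r$-th moment of $\sum_s\chi(s)c_s$ is the same as for fully independent signs, and so is at most $(2rm)^r$. Markov's inequality gives
$$\mathbb P\Big(\Big|\sum_s\chi(s)c_s\Big|>2\sqrt{2rm}\Big)\le4^{-r}. \tag{18}$$

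Take $r=\lceil C\Lambda\rceil$ and $m=\lceil C'r/\varepsilon^2\rceil$. For $\varepsilon\ge(\gamma\Lambda)^{1/3}$, (3) gives $\log m\le C\Lambda$. A seed thus has at most $C\Lambda^2$ bits, and an epoch lasts at most $C_3\Lambda^3/\varepsilon^2$ steps. Choose
$$\varepsilon=\max\{(\gamma\Lambda)^{1/3},(2C_3\Lambda^3/\Delta)^{1/2}\}.$$
Two epochs then last at most $\Delta$ steps.

Each seed is drawn at step $0$ or at the start of the epoch before its use. It is therefore retired before it leaks, and the values of $w$ during its use are independent of it. By (18), with probability at least $1-2NT4^{-r}\ge1-p$, all the sums $\sum_s\chi(s)$ and $\sum_s\chi(s)w_i$ over the slots are at most $C\sqrt{rm}$ in absolute value.

On this event, suppose all earlier frames were decoded correctly, and let $\bar u=-M\hat S$ be the current set-point. At the $s$-th step of a slot of sender $j$,
$$y_i=(M\bar u)_i+\varepsilon q\sum_{k=0}^{s-1}(H_k)_{ij}\chi(s-k)+w_i+\rho(s).$$
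The inputs are bounded by Lemma 4, so $|\rho(s)|\le C\sum_{k\ge s}\|H_k\|$ and $\sum_s|\rho(s)|\le C$. Assumption 2 now gives
$$-q\sum_s\chi(s)y_i\ge\tfrac12|(H_0)_{ij}|\,\varepsilon m-C\sqrt{rm}-C>0$$
when $C'$ is large. By induction, all data bits and seed bits are correct. A frame has $2Nm$ steps, so $\alpha\le C\gamma\Lambda/\varepsilon^2\le C\varepsilon$. Lemma 4 proves part 2. ∎

### F. Proof of Theorem 4

Number the frames $k=k_0+1,k_0+2,\dots$, and choose
$$m_k=2k,\qquad\varepsilon_k=k^{-1/5},\qquad\alpha_k=\frac{4R\|D\|}{k-1},\qquad\gamma_t=\frac1{2Nk_0(k_0+1)+t}.$$
Frame $k$ has $4Nk$ steps, and $1/\gamma_t>2Nk(k-1)$ within it. Its gains thus sum to at most $2/(k-1)$. For large $k_0$, the hypotheses of Lemmas 1 and 4 hold.

By (17), the probability that any bit is ever decoded incorrectly is at most
$$N^2\sum_{k>k_0}\exp(-ck^{1/5}),$$
which is below $p$ for large $k_0$.

If no error occurs, Lemma 4 gives $u-\psi\to0$, where $\psi=-MS$. Hence $w+H*(u-\psi)$ is bounded and has the same time average $\ell$ as $w$. Equation (16) and Lemma 1 give $\psi(t)\to\psi^*(\ell)$, and so $u(t)\to\psi^*(\ell)$.

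If the loads converge to $\ell$ and the noises vanish, then $w(t)\to\ell$. By Assumption 1, $v\to V_{ref}\mathbf 1+\psi^*(\ell)$ and $i_g\to M\psi^*(\ell)+\ell$. Both objectives of Definition 1 follow. ∎
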